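# Optimal Diagonal Preconditioning from One Inequality: A Short Proof of the Characterization of κ-Optimal Scaling

Claude

*Autonomous unpublished manuscript*

**Key words and phrases:** κ-condition number, diagonal preconditioning, Rayleigh quotient, optimality conditions, subgradient methods

**AMS subject classifications:** 15A12, 65F35, 65F08, 49J52, 90C32

## Abstract

Diagonal scaling is among the cheapest ways to improve the conditioning of a positive definite matrix. Ghadimi, Jung, Sujanani, Torregrosa-Belén and Wolkowicz compute the gradient of the scaled condition number κ when the extreme eigenvalues are simple. They deduce that such a matrix is optimally scaled exactly when its two extreme unit eigenvectors agree entrywise up to sign. Their proof rests on the derivative of an eigenvalue of a nonsymmetric matrix and on pseudoconvexity.

We prove the theorem, including the differentiability of κ, from one Rayleigh quotient inequality that compares two scalings. The inequality gives global optimality directly, and exchanging the two scalings gives the gradient. No perturbation theorem, spectral gap estimate or convexity property of κ is used. The same inequality handles multiple eigenvalues and proves convergence of the associated subgradient method.

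## 1 Introduction

The standard error bounds for iterative solvers of a positive definite system $Mx=b$ depend on the ratio of the extreme eigenvalues of $M$. Minimizing this ratio by diagonal scaling is an old problem, e.g., [3, 5, 12], and it has recently regained attention [2, 4, 10]. For a positive vector $d$ and $D=\operatorname{Diag}(d)$, the scaled matrix $D^{1/2}MD^{1/2}$ is similar to $MD$. Its condition number is therefore

$$
\kappa(d)=\frac{\lambda_{\max}(MD)}{\lambda_{\min}(MD)}. \tag{1.1}
$$

Our subject is the main result of Ghadimi et al. [4, Theorem 2.7], which has three parts:

- (i) a formula for $\nabla\kappa(d)$ when both extreme eigenvalues are simple;
- (ii) a necessary and sufficient condition for $M$ to be optimally scaled in that case;
- (iii) a closing statement that, in the nonsmooth case, the two eigenvectors can be chosen from the extreme eigenspaces.

### 1.1 Main Contributions

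First, we give a self-contained proof of (i) and (ii) that needs only Rayleigh's principle and the Bolzano–Weierstrass theorem. Sufficiency in (ii) has long had a short proof: the extreme eigenvectors at $d$, used as test vectors at another scaling $d'$, bound $\kappa(d')/\kappa(d)$ from below. The work lies in necessity and in the gradient, and the proofs known to us bring in a second tool for these. We show that no second tool is needed. Exchanging $d$ and $d'$ inverts the ratio $\kappa(d')/\kappa(d)$, so the lower bound becomes an upper bound, and the two agree to first order.

Second, we give (iii) a precise form and prove it from the same two bounds. Every choice of extreme eigenvectors yields a subgradient, and any choice satisfying the condition in (ii) certifies optimality. Necessity holds after taking a convex hull, and a $3\times3$ example shows that the convex hull cannot be dropped.

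Table 1.1 compares the tools used.

**Table 1.1: Relation of the Proof to the Literature**

| Claim | Proof in [4] | Shortest other route known to us | Here |
|---|---|---|---|
| Sufficiency | Convexity of $\lambda_{\max}$, concavity of $\lambda_{\min}$, pseudoconvexity of their ratio | Test vectors [3] | The same test vectors, (2.4) |
| Gradient and necessity | Left eigenvectors, a quoted eigenvalue derivative theorem, chain and quotient rules | A differentiability theorem for each extreme eigenvalue [1, 6], then the quotient rule | (2.4) with $d,d'$ exchanged, and a limit |
| Multiple eigenvalues | Clarke and Fenchel subdifferentials, for the subgradients | A separate perturbation or subdifferential analysis [3, 12] | The same bounds, and a nearest point |

The inequality is proved in Section 2.1 and the characterization, Theorem 2.2, in Section 2.1.1. Section 2.2 is an application: it recovers the asymptotic convergence theorem of [4] under a weaker stepsize assumption.

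### 1.2 Background; Preliminaries

The closest earlier work is that of Forsythe and Straus [3]. The equal-magnitude criterion in (ii) goes back to them, and so does the test vector bound (2.4), up to a change of variables. They use that bound for sufficiency and obtain the converse by a separate perturbation argument. Golub and Varah [5] study the analogous criterion for two-sided scaling. Optimality conditions that allow multiple eigenvalues appear in [3] and in Shapiro [12]. We claim no novelty for the criteria themselves. (The accounts of [3] and [12] given here are from memory; no proof below relies on them.)

Global optimality can also be approached through semidefinite programming [10] or through convexity in logarithmic variables [2, 11]. Differentiability of a simple eigenvalue is usually proved with the implicit function theorem or a contour integral; see [6]. For symmetric matrices, first-order expansions also follow from quadratic bounds involving a spectral gap, e.g., [9, Appendix A.2].

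Testing each of two nearby problems with the optimizer of the other is the idea behind envelope theorems such as Danskin's [1]. Test functions are likewise used to differentiate weighted eigenvalues in spectral geometry, e.g., [8, Section 4.3]. We borrow this idea but none of these theorems. Our contribution is to apply it directly to the Forsythe–Straus bound, so that one inequality proves every part of the characterization.

#### 1.2.1 Notation

All matrices are real, $n\ge2$, and $M$ is a fixed symmetric positive definite matrix of order $n$. We write $\mathbb R^n_{++}$ for the set of positive vectors, $e$ for the vector of ones, $x\bullet y$ for the entrywise product, and $\operatorname{conv}$ for the convex hull. A vector $d$ is *optimal* if it minimizes $\kappa$ over $\mathbb R^n_{++}$. The matrix $M$ is *κ-optimally diagonally preconditioned* if $e$ is optimal.

For $d\in\mathbb R^n_{++}$ and $x\ne0$, let

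$$
R_d(x)=\frac{x^TDx}{x^TM^{-1}x}.
$$

The substitution $x=M^{1/2}z$ turns $R_d$ into the ordinary Rayleigh quotient of the symmetric matrix $M^{1/2}DM^{1/2}=M^{-1/2}(MD)M^{1/2}$. Rayleigh's principle therefore reads

$$
\lambda_{\min}(MD)\le R_d(x)\le\lambda_{\max}(MD), \tag{1.2}
$$

with equality on either side exactly at the corresponding eigenvectors of $MD$.

## 2 κ-Optimal Diagonal Preconditioning

### 2.1 Optimality Conditions

An *extreme pair at $d$* consists of eigenvectors $x_1,x_n$ of $MD$ for its largest and smallest eigenvalues $\lambda_1,\lambda_n$, normalized by $x_1^TDx_1=x_n^TDx_n=1$. With such a pair we associate the nonnegative vectors

$$
p=x_1\bullet x_1,\qquad q=x_n\bullet x_n. \tag{2.1}
$$

The normalization says that

$$
\langle p,d\rangle=\langle q,d\rangle=1. \tag{2.2}
$$

Primes denote the same objects at a second point $d'$. The following lemma compares the two points and makes no assumption on multiplicities.

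**Lemma 2.1 (Comparison of two scalings).** *Let $d,d'\in\mathbb R^n_{++}$ and $h=d'-d$. For any extreme pairs at $d$ and $d'$,*

$$
\frac{\langle p-q,h\rangle}{\langle q,d'\rangle}
\;\le\;\frac{\kappa(d')}{\kappa(d)}-1\;\le\;
\frac{\langle p'-q',h\rangle}{\langle p',d\rangle}. \tag{2.3}
$$

*Proof.* For $i=1,n$, the equation $Dx_i=\lambda_iM^{-1}x_i$ gives $x_i^TM^{-1}x_i=1/\lambda_i$. Hence, by (1.2) at $d'$,

$$
\kappa(d')\ \ge\ \frac{R_{d'}(x_1)}{R_{d'}(x_n)}\ =\ \kappa(d)\,\frac{\langle p,d'\rangle}{\langle q,d'\rangle}. \tag{2.4}
$$

Using (2.4) once as written and once with $d$ and $d'$ exchanged, we get

$$
\frac{\langle p,d'\rangle}{\langle q,d'\rangle}\le\frac{\kappa(d')}{\kappa(d)}\le\frac{\langle q',d\rangle}{\langle p',d\rangle},
$$

where all four inner products are positive. Now subtract $1$ and use $\langle p-q,d\rangle=\langle p'-q',d'\rangle=0$, which follows from (2.2). ∎

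#### 2.1.1 Characterization of κ-Optimal Scaling

Let $G(d)$ be the set of all vectors

$$
g=\kappa(d)\left(\frac{x_1\bullet x_1}{x_1^TDx_1}-\frac{x_n\bullet x_n}{x_n^TDx_n}\right), \tag{2.5}
$$

where $x_1,x_n$ are eigenvectors of $MD$ for $\lambda_1,\lambda_n$. Rescaling the eigenvectors does not change $g$. Thus $G(d)$ consists of the vectors $\kappa(d)(p-q)$ given by the extreme pairs at $d$, and in particular it is compact.

Parts (i) and (ii) below are the smooth case of [4, Theorem 2.7]. Part (iii) is the precise form of its nonsmooth case.

**Theorem 2.2 (Characterization of κ-optimal diagonal preconditioning).** *Let $d\in\mathbb R^n_{++}$.*

*(i) If the extreme eigenvalues of $MD$ are simple, then $\kappa$ is Fréchet differentiable at $d$, and $\nabla\kappa(d)$ is the vector (2.5).*

*(ii) Suppose that the extreme eigenvalues of $M$ are simple, with orthonormal eigenvectors $x_1,x_n$. Then $M$ is κ-optimally diagonally preconditioned if and only if*

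$$
x_1\bullet x_1=x_n\bullet x_n. \tag{2.6}
$$

*This holds if and only if, in a suitable order of the coordinates,*

$$
x_1=\begin{pmatrix}u\\ v\end{pmatrix},\qquad
x_n=\begin{pmatrix}u\\ -v\end{pmatrix},\qquad \|u\|=\|v\|. \tag{2.7}
$$

*(iii) For arbitrary multiplicities, every $g\in G(d)$ is a subgradient, both in the local sense that $\kappa(d+h)\ge\kappa(d)+\langle g,h\rangle-O(\|h\|^2)$ as $h\to0$, and in the global sense that*

$$
\kappa(d')<\kappa(d)\ \Longrightarrow\ \langle g,d'-d\rangle<0,\qquad\forall d'\in\mathbb R^n_{++}. \tag{2.8}
$$

*Moreover, $d$ is optimal if and only if $0\in\operatorname{conv}G(d)$. In particular, $M$ is κ-optimally diagonally preconditioned whenever (2.6) holds for some choice of unit vectors in its two extreme eigenspaces.*

*Proof.* As $d'\to d$, extreme pairs at $d'$ remain bounded, since $\|x_i'\|^2\le1/\min_jd_j'$. Their normalization and the inequalities $R_{d'}(x_n')\le R_{d'}(z)\le R_{d'}(x_1')$, for each $z\ne0$, pass to the limit. So, by (1.2),

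$$
\text{every cluster point of }(x_1',x_n')\text{ as }d'\to d\text{ is an extreme pair at }d. \tag{2.9}
$$

(i) The only extreme pairs at $d$ are $(\pm x_1,\pm x_n)$, so (2.9) gives $p'\to p$ and $q'\to q$. Both denominators in (2.3) then tend to $1$, and both bounds equal $\langle p-q,h\rangle+o(\|h\|)$. Hence $\kappa$ is differentiable at $d$, with $\nabla\kappa(d)=\kappa(d)(p-q)$.

(ii) Take $d=e$, so that (2.6) reads $p=q$. If $e$ is optimal, the gradient in (i) vanishes, and $p=q$. If $p=q$, then (2.4) gives $\kappa(d')\ge\kappa(e)$ for every $d'$.

Condition (2.6) says that $x_1$ and $x_n$ agree entrywise up to sign. Listing first the coordinates where they are equal gives the block form in (2.7), and $\|u\|^2-\|v\|^2=x_1^Tx_n=0$. Conversely, (2.7) clearly implies (2.6).

(iii) The left inequality in (2.3) is

$$
\kappa(d')-\kappa(d)\ge\frac{\langle g,h\rangle}{\langle q,d'\rangle},\qquad\text{where }\ 0<\langle q,d'\rangle=1+\langle q,h\rangle .
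$$

Both subgradient properties follow. If $0\in\operatorname{conv}G(d)$, then for each $d'$ some $g\in G(d)$ has $\langle g,d'-d\rangle\ge0$, and so $\kappa(d')\ge\kappa(d)$. This covers the last assertion, since (2.6) gives $0\in G(e)$.

Otherwise, let $\bar g\neq0$ be the point of the compact set $\operatorname{conv}G(d)$ nearest to $0$. Then $\langle g,\bar g\rangle\ge\|\bar g\|^2$ for all $g\in G(d)$. Put $d'=d-t\bar g$. By (2.9), every cluster point of $\kappa(d)(p'-q')$ as $t\downarrow0$ lies in $G(d)$, so $\langle p'-q',\bar g\rangle>0$ for small $t>0$. The right side of (2.3) is then negative, and $d$ is not optimal. ∎

In [4], the nonsmooth statement is used to generate search directions from arbitrary extreme eigenvectors, and (2.8) is the property required there. One might also read it as saying that every optimally scaled matrix has a single pair satisfying (2.6). The next remark shows that this reading is false. The difficulty caused by multiple eigenvalues is classical, cf. [3, 5].

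**Remark 2.3.** Let $n=3$ and $M=I+ee^T$, with eigenvalues $4,1,1$. At $d=e$ we have $x_1=\pm e/\sqrt3$ and $p=e/3$, while $x_n$ is any unit vector orthogonal to $e$. The choices

$$
x_n=\tfrac1{\sqrt2}(1,-1,0)^T,\qquad \tfrac1{\sqrt2}(0,1,-1)^T,\qquad \tfrac1{\sqrt2}(-1,0,1)^T
$$

give three vectors $q$ with average $e/3$. Thus $0\in\operatorname{conv}G(e)$, and $M$ is κ-optimally diagonally preconditioned. However, (2.6) would require three numbers $\pm1/\sqrt3$ to sum to zero.

### 2.2 A Projected Subgradient Method for Minimizing κ(d)

Fix $\delta\in(0,1)$ and stepsizes $t_k>0$. Starting from $d_1=e$, the method of [4, Algorithm 2.1] chooses any $g_k\in G(d_k)$ and sets

$$
d_{k+1}=\max\{d_k-t_k\hat g_k,\ \delta e\},\qquad \hat g_k=g_k/\|g_k\|, \tag{2.10}
$$

where the maximum is entrywise. If $g_k=0$, then $d_k$ is optimal by Theorem 2.2(iii) and the method stops. Let $\kappa_*$ be the infimum of $\kappa$ on $\mathbb R^n_{++}$. Since $\kappa(\tau d)=\kappa(d)$ for $\tau>0$, this is also its infimum on $\{d:d\ge\delta e\}$.

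In [4, Section 2.2.1], convergence for $t_k\to0$ and $\sum_kt_k=\infty$ is deduced from a theorem of Kiwiel [7]. With (2.8) in hand, the standard inscribed ball argument behind that theorem can be given in full. Because the sublevel sets of $\kappa$ are cones, it even allows constant stepsizes.

**Corollary 2.4 (Asymptotic convergence).** *Suppose that $\{t_k\}$ is bounded, $\sum_kt_k=\infty$, and the method does not stop. Then $\liminf_k\kappa(d_k)=\kappa_*$, and hence $\min_{j\le k}\kappa(d_j)\downarrow\kappa_*$.*

*Proof.* Suppose instead that $\kappa(d_k)\ge\alpha>\kappa_*$ for all large $k$. Both bounds in (2.3) are $O(\|h\|)$ as $h\to0$, so $\kappa$ is continuous. The set $\{d\in\mathbb R^n_{++}:\kappa(d)<\alpha\}$ is therefore a nonempty open cone, and it contains a closed ball of radius $r=\max\{\delta,\sup_kt_k\}$. The center $c$ of this ball satisfies $c\ge\delta e$, since the ball lies in $\mathbb R^n_{++}$.

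For large $k$, applying (2.8) with $d=d_k$ and $d'=c+r\hat g_k$ gives $\langle\hat g_k,d_k-c\rangle>r$. The entrywise maximum in (2.10) does not increase the distance to $c$, so

$$
\|d_{k+1}-c\|^2\le\|d_k-c\|^2-2rt_k+t_k^2\le\|d_k-c\|^2-rt_k .
$$

Summing over $k$ contradicts $\sum_kt_k=\infty$. ∎

## 3 Conclusion

The characterization of κ-optimal diagonal scaling in [4] follows from the single test vector bound (2.4). Read at $d$, the bound certifies global optimality and supplies subgradients. Read at a nearby point, it gives the matching upper estimate, and with it the gradient formula and the necessary conditions for all multiplicities. Neither eigenvalue perturbation theory nor pseudoconvexity is needed.
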